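# A Parity Law for Time-Decaying Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying bandit, arms enter a candidate set over time and their expected rewards decay with age. We assume only that each decay curve is $k$-monotone: decreasing for $k=1$, also convex for $k=2$, and so on. For every fixed, known $k$, we determine the minimax regret up to logarithmic factors, jointly in the number of rounds $n$, the number of arms $K$, and the number $Z$ of withdrawals from the candidate set. The answer depends on the parity of $k$. Let $\Phi_k=K^{k/(2k+1)}n^{(k+1)/(2k+1)}$. For odd $k$ the rate is $\Phi_k$, whatever $Z$ is. For even $k$, under worst-case unannounced withdrawals, it is
$$\min\big\{\Phi_k+\sqrt{KZn},\ \ \Phi_{k-1},\ \ (Kn)^{(k+1)/(2k+1)}\big\}.$$
In particular, if $K\ge n^{1/4}$ and arms may expire without notice, convexity does not improve on the rate $K^{1/3}n^{2/3}$ for decreasing curves. If arms never expire, or their expiry times are announced on arrival, it improves the rate to $K^{2/5}n^{3/5}$. All the rates are attained by a deterministic polynomial-time algorithm.

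## 1 Introduction

A news recommender faces a multi-armed bandit (MAB) problem whose arms keep changing. Articles are published, lose their appeal, and are taken down. Komiyama and Qin [11] modeled this as the time-decaying MAB. They assumed that each decay curve is a linear combination of finitely many known functions, and obtained regret $\tilde O(\sqrt{Kn})$ for $K$ arms and $n$ rounds. Since $K$ grows with the horizon in this application, the exponent of $K$ matters as much as that of $n$.

A system designer is more likely to know the shape of the decay than a basis for it. The curves decrease, they may be convex, and their curvature may itself decrease. These assumptions form the classical hierarchy of $k$-monotone functions [15]. We ask how much each level of the hierarchy reduces the regret.

Existing results leave this question open. For a fixed set of decreasing arms, Seznec et al. [13] proved the rate $(KV)^{1/3}n^{2/3}$, where the variation budget $V$ can be as large as $K$. Their lower bound is essentially our case $k=1$. For smooth rewards, Jia et al. [9] obtained the rate $n^{3/5}$ at smoothness two. Suk [14] gave the rate $K^{\beta/(2\beta+1)}n^{(\beta+1)/(2\beta+1)}$ for a fixed set of arms whose gaps to the best arm are $\beta$-Hölder. However, a $k$-monotone curve need not have a bounded $k$-th derivative, and gaps have corners where curves cross. A reduction to online regression [8], with time as the context, can give the right power of $n$ for fixed $K$, but its bound is trivial once $K\ge\sqrt n$. Changing candidate sets have been studied with constant means under the names mortal, sleeping and arriving arms [6,10,16].

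We find that odd and even orders behave differently. Fit a polynomial of degree $k-1$ to past values of a $k$-monotone curve. If $k$ is odd, the fit overestimates all future values, so optimism is safe. If $k$ is even, it underestimates them, and a neglected arm can become the best without being noticed. Searching all arms for each such event is too expensive. Our main observation is that an arm which pulls ahead in this way stays ahead of the arms with a similar history. These events therefore cannot occur in quick succession, unless the arms that pulled ahead are withdrawn.

The contributions are as follows. (1) We determine the minimax regret, up to logarithmic factors, for every fixed order $k$ and every number of arms and withdrawals. (2) For even $k$, we give a probing rule that attains $\Phi_k=K^{k/(2k+1)}n^{(k+1)/(2k+1)}$ when arms never expire or expire at announced times. (3) We show that unannounced expiry can remove the whole benefit of an even order. Table 1 shows the first four orders.

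**Table 1.** Minimax regret up to logarithmic factors.

| Order | No expiry, or announced expiry | Unannounced expiry, $K\ge n^{1/4}$ |
|---|---|---|
| 1 (decreasing) | $K^{1/3}n^{2/3}$ | $K^{1/3}n^{2/3}$ |
| 2 (also convex) | $K^{2/5}n^{3/5}$ | $K^{1/3}n^{2/3}$ |
| 3 | $K^{3/7}n^{4/7}$ | $K^{3/7}n^{4/7}$ |
| 4 | $K^{4/9}n^{5/9}$ | $K^{3/7}n^{4/7}$ |

## 2 Problem Setup

There are $n$ rounds and at most $K$ arms in total, with $2\le K\le n$. In round $t$ the system sees a nonempty candidate set $\mathcal K_t$, selects $I_t\in\mathcal K_t$, and observes an independent Bernoulli reward $r_t$ with mean $\mu_{I_t,t}$. Arm $i$ first appears in round $t_i$, and its *age* in round $t$ is $t-t_i$. A *withdrawal* is a pair $(i,t)$ with $i\in\mathcal K_{t-1}\setminus\mathcal K_t$. A withdrawn arm may return later. We say that it *expires* if it does not.

The means are $\mu_{i,t}=f_i(t-t_i)$, where each $f_i$ is *$k$-monotone*:
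$$f_i(a)=\int_{(0,\infty]}(1-a/\tau)_+^{k-1}\,d\nu_i(\tau). \tag{1}$$
Here $\nu_i$ is an unknown nonnegative measure of mass at most one, and $y_+^0$ means $\mathbf 1\{y>0\}$. Each curve is thus a mixture of basic decays with arbitrary time scales. By Williamson's theorem [15], a smooth $f:[0,\infty)\to[0,1]$ has this form exactly when $(-1)^jf^{(j)}\ge0$ for all $j\le k$.

The classes are nested. Indeed, for $k\ge2$, $(1-a/\tau)_+^{k-1}$ is the average of $(1-a/u)_+^{k-2}$ under the density $(k-1)u^{k-2}/\tau^{k-1}$ on $(0,\tau)$.

The curves and the candidate sets are fixed in advance, but the system knows neither the curves nor the future sets. With $\mu_t^*=\max_{i\in\mathcal K_t}\mu_{i,t}$, the regret is
$$\mathrm R(n)=\sum_{t=1}^n(\mu^*_t-\mu_{I_t,t}).$$
The minimax regret is the smallest worst-case value of $\mathbb E\,\mathrm R(n)$ over instances with at most $Z$ withdrawals. The algorithm may be randomized and knows $k,K,n,Z$.

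We write
$$L=\lceil\log_2n\rceil+1,\qquad d_k=(n/K)^{1/(2k+1)},\qquad \Phi_k=\sqrt{Knd_k}.$$
Constants depend only on $k$, and $\tilde O,\tilde\Theta$ also hide factors $L^{O(k)}$. We may assume that $n$ exceeds a constant depending on $k$, since otherwise the minimax regret is $\Theta(1)$.

## 3 Algorithm

The algorithm takes a resolution $D$ with $d_k\le D\le n/K$ and sets $\epsilon=\sqrt{KD/n}$. As in [11], it keeps one linear regression per arm. The confidence bounds and the infrequent updates follow Abbasi-Yadkori et al. [1]. The idea of rechecking apparently bad arms at several precisions comes from Auer et al. [3]. The new ingredient is Rule A below, which decides when to recheck.

**Runs.** Divide the ages into cells $[a_j,a_{j+1})$, where $a_0=0$ and $a_{j+1}=a_j+\lfloor a_j/D\rfloor+1$. Each arm passes through $O(DL)$ cells. An arm discards its data and starts a new *run* whenever it enters a new cell, and after it fails one of the tests below.

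**Indices.** Each pull is either *regular* or a *probe*. Let $\boldsymbol x_t=(1,t/n,\dots,(t/n)^{k-1})^\top$. The arm accumulates $\sum\boldsymbol x_t\boldsymbol x_t^\top$ and $\sum r_t\boldsymbol x_t$ over the regular pulls of its run. It stores a *snapshot* $(\mathbf A,\boldsymbol b)$ of these sums after $k$ regular pulls, and again whenever the determinant has more than doubled since the last snapshot. The latest snapshot defines
$$\hat\mu_{i,t}=\boldsymbol x_t^\top\mathbf A^{-1}\boldsymbol b,\qquad c_{i,t}=\sqrt{6k^3L}\,\|\boldsymbol x_t\|_{\mathbf A^{-1}},\qquad U_{i,t}=\hat\mu_{i,t}+16c_{i,t}.$$
Before the first snapshot, $\hat\mu_{i,t}=0$ and $c_{i,t}=\infty$. Let $U_t=\max_{i\in\mathcal K_t}U_{i,t}$.

**Odd $k$.** There are no probes. Let $\underline\mu_t$ be $\hat\mu_{I_t,t}-c_{I_t,t}$ clipped to $[0,1]$. A run with $N$ pulls so far fails the *shortfall test* if, over these pulls,
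$$\sum(\underline\mu_t-r_t)>\epsilon N+\sqrt{3LN}.$$

**Even $k$.** The *precisions* are the numbers $\Delta=2^j$, $j\in\mathbb Z$, with $8\epsilon\le\Delta\le2$. An arm $i\in\mathcal K_t$ is *$\Delta$-close* if $\hat\mu_{i,t}\ge U_t-\Delta$.

Each run is cut into *segments* at the times when its snapshot changes. Probes are recorded separately for each arm, segment and precision. Let $\ell_\Delta=\lceil768L/\Delta^2\rceil$. A $\Delta$-close arm *requests* a $\Delta$-probe if its current segment has fewer than $\ell_\Delta$ such probes in $[t-h,t)$. The look-back $h$ is set by one of two rules.

- **Rule A.** The segments of all arms are also cut just before each round with a withdrawal. For each segment and precision, the arm keeps a set $X$ of *landmarks*, initially empty. When it is $\Delta$-close in round $t$, it adds $t$ to $X$ if the set $\{\lfloor\log_2(t-z)\rfloor:z\in X\}$ has at most $2k$ elements. It then uses $h=(t-\max X)\,\epsilon/\Delta$.
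- **Rule B.** $h=(n/D)\,\epsilon/\Delta$.

After a $\Delta$-probe, the arm fails the *excess test* if its segment has at least $\ell_\Delta$ such probes and the average of $r_u-\hat\mu_{i,u}$ over the last $\ell_\Delta$ of them exceeds $\Delta/4$.

> **Algorithm 1. Polynomial UCB with probes**
>
> For $t=1,\dots,n$:
> 1. Observe $\mathcal K_t$, start any new runs and segments, and compute the indices.
> 2. If $k$ is even, compute the look-backs and collect the requests.
> 3. If there is a request, serve one with the largest $\Delta$ and apply the excess test.
> 4. Otherwise make a regular pull of an arm with $U_{i,t}=U_t$ and update its sums. If $k$ is odd, apply the shortfall test.

## 4 Regret Bound

**Theorem 1.** *Fix $k\ge1$. For $2\le K\le n$ and $Z\ge0$, the minimax regret for $k$-monotone curves with at most $Z$ withdrawals is $\tilde\Theta(\Phi_k)$ if $k$ is odd. If $k$ is even, it is*
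$$\tilde\Theta\Big(\min\big\{\Phi_k+\sqrt{KZn},\ \Phi_{k-1},\ (Kn)^{(k+1)/(2k+1)}\big\}\Big).$$

**Theorem 2.** *Fix an even $k$, and suppose that any arm may expire but no withdrawn arm returns.*

*(i) The minimax regret is $\tilde\Theta(\min\{\Phi_k+K\sqrt n,\ \Phi_{k-1}\})$. This is $\tilde\Theta(\Phi_{k-1})$ when $K\ge n^{1/(2k)}$.*

*(ii) If the last round of each arm is announced when it arrives, the minimax regret is $\tilde\Theta(\Phi_k)$.*

The lower bounds are proved in Section 5. The upper bounds rest on the following guarantee.

**Proposition 1.** *Let $d_k\le D\le n/K$. Algorithm 1 has expected regret $\tilde O(\sqrt{KDn})$ in each of these cases:*

*(a) $k$ is odd;*

*(b) $k$ is even, Rule A is used, and $Z\le D$;*

*(c) $k$ is even, Rule B is used, and $D\ge\max\{K,(Kn)^{1/(2k+1)}\}$.*

Note that $\sqrt{KDn}=n\epsilon=KD/\epsilon$.

### 4.1 The Sign of the Extrapolation Error

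Past averages overestimate a decreasing curve [13], and linear extrapolation overestimates a concave one [12]. The next lemma is the corresponding fact for least squares of any degree.

**Lemma 1.** *Let $f$ have the form (1). Let $p$ be the least-squares polynomial of degree less than $k$ fitted to $f$ at $k$ or more distinct ages in $[\alpha,\alpha']$, where $\alpha>0$. Put $e=(-1)^k(f-p)$. Then for $a\ge\alpha'$,*
$$0\le e(a)\le\nu((\alpha,a])\Big(\frac{a-\alpha}{\alpha}\Big)^{k-1}.$$
*If $k\ge2$, then $e$ is also nondecreasing and convex on $[\alpha',\infty)$.*

*Proof.* By Cramer's rule and the Cauchy–Binet formula, $p$ is a convex combination of the polynomials that interpolate $f$ at $k$ of the ages. The weights are proportional to the squared Vandermonde determinants (see [4]). So it suffices to treat interpolation $P$ at ages $z_1<\dots<z_k$. By linearity, it suffices to treat one function of the mixture (1).

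Let $\psi(a)=(a/\tau-1)^{k-1}\mathbf 1\{a\ge\tau\}$. We have
$$(-1)^k(1-a/\tau)_+^{k-1}=\psi(a)-(a/\tau-1)^{k-1},$$
so $e=\psi-P\psi$. If $\tau\le\alpha$, then $\psi$ is a polynomial on $[\alpha,\infty)$ and $e$ vanishes there. If $\tau>\alpha$, then $\psi(a)\le\mathbf 1\{\tau\le a\}((a-\alpha)/\alpha)^{k-1}$. It remains to prove $0\le e\le\psi$ and the shape claims on $[z_k,\infty)$.

For $k=1$ this is immediate. For $k\ge2$, mollify $\psi$ so that it is smooth with nonnegative derivatives of orders $0,\dots,k$. The claims pass to the limit. Newton's form of the interpolant shows that $P\psi\ge0$ on $[z_k,\infty)$, so $e\le\psi$ there.

By Rolle's theorem there are points $\xi_{k-1}\le\dots\le\xi_0=z_k$ with $e^{(j)}(\xi_j)=0$. Since $e^{(k)}\ge0$, downward induction gives $e^{(j)}\ge0$ on $[\xi_j,\infty)$ for each $j<k$. Hence $e,e',e''\ge0$ on $[z_k,\infty)$. ∎

For a snapshot of arm $i$, let $p_i(t)$ be the fit obtained by replacing the rewards with their means. Let $e_i(t)=(-1)^k(\mu_{i,t}-p_i(t))$. Both are defined in all later rounds, including those after the run has ended.

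Set $s=\lceil D^{1-k}/\epsilon\rceil$. Call a run of arm $i$ *rough* if $\lfloor s\,\nu_i((0,a])\rfloor$ is not constant over its ages $a$. Each arm has at most $s$ rough runs. Every run lies in one cell, and the cell $\{0\}$ never uses a snapshot. Lemma 1 therefore gives, during a run,
$$0\le e_i(t)\le1,\qquad\text{and }e_i(t)\le\epsilon\text{ if the run is not rough.} \tag{2}$$
The condition $D\ge d_k$ means $D^{-k}\le\epsilon$, so $s\le\lceil D\rceil$. In case (c) we have $KD^{-k}\le\epsilon$, so $Ks\le D+K\le2D$.

### 4.2 Estimation and Odd Orders

**Lemma 2.** *With probability at least $1-1/n$, the following hold.*

*(i) Every snapshot satisfies $|\hat\mu_{i,t}-p_i(t)|\le c_{i,t}$ for all $t$.*

*(ii) Over any $N$ consecutive regular pulls of an arm, or any $N$ consecutive $\Delta$-probes of an arm, $|\sum(r_t-\mu_{I_t,t})|\le\sqrt{3LN}$.*

*Moreover, the $N$ regular pulls of any run always satisfy $\sum\min\{1,c_{I_t,t}\}=\tilde O(\sqrt N)$.*

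*Proof.* A Gram matrix $\mathbf A$ of at least $k$ distinct rounds satisfies $n^{-k(k-1)}\le\det\mathbf A\le n^k$, by the Vandermonde formula and Hadamard's inequality. Its eigenvalues are at most $kn\le n^2$. Hence they are at least $\kappa=n^{-2k^2}$.

Fix an arm and a starting round. Let $\boldsymbol\zeta=\sum(r_t-\mu_{I_t,t})\boldsymbol x_t$ over its subsequent regular pulls, and let $\mathbf A$ be their Gram matrix. For $1/2$-sub-Gaussian noise, Theorem 1 of [1] states that with probability at least $1-\delta$, at all times,
$$\|\boldsymbol\zeta\|^2_{(\mathbf A+\kappa\mathbf I)^{-1}}\le\tfrac12\ln\big(\det(\mathbf I+\mathbf A/\kappa)^{1/2}/\delta\big).$$
After $k$ pulls, $\mathbf A+\kappa\mathbf I\preceq2\mathbf A$. Taking $\delta=n^{-4}$ gives $\|\boldsymbol\zeta\|_{\mathbf A^{-1}}^2\le6k^3L$. Cauchy–Schwarz and a union bound over at most $n^2$ choices prove (i).

For (ii), fix the arm, the kind of pull, the starting round and $N$. There are at most $n^4$ choices. By the Azuma–Hoeffding inequality, each fails with probability at most $2\exp(-6L)\le n^{-8}$.

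For the last claim, let $\mathbf A'$ be the Gram matrix just before a pull that uses the snapshot $\mathbf A$. Since $\mathbf A'\succeq\mathbf A$ and $\det\mathbf A'\le2\det\mathbf A$, we have $\mathbf A'\preceq2\mathbf A$. Summing over such pulls,
$$\sum\min\{1,\|\boldsymbol x_t\|^2_{\mathbf A^{-1}}\}\le2\sum\log_2\big(1+\|\boldsymbol x_t\|^2_{\mathbf A'^{-1}}\big)\le2k^2L,$$
because the middle sum telescopes to the logarithm of a ratio of determinants. Apply Cauchy–Schwarz and add the first $k$ pulls. ∎

From now on we work on the event of Lemma 2. Its complement adds at most one to the expected regret.

*Proof of Proposition 1(a).* In a run that is not rough, (2) gives $\underline\mu_t\le\mu_{I_t,t}+\epsilon$, so the shortfall test does not fail. Hence there are $O(KDL)$ runs in total.

Since $k$ is odd, $U_{i,t}\ge p_i(t)\ge\mu_{i,t}$ in every run. Thus $\mu_t^*\le\underline\mu_t+\min\{1,17c_{I_t,t}\}$. In a run with $N$ pulls, the test and Lemma 2(ii) give
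$$\sum(\underline\mu_t-\mu_{I_t,t})\le\epsilon N+2\sqrt{3LN}+1.$$
The regret of the run is therefore $\epsilon N+\tilde O(\sqrt N)$. Summing over runs with Cauchy–Schwarz gives $\tilde O(\sqrt{KDn})$. ∎

### 4.3 Even Orders

Now $\mu_{i,t}=p_i(t)+e_i(t)\ge p_i(t)$. Every available arm with a snapshot satisfies
$$p_i(t)\le U_t. \tag{3}$$
A $\Delta$-close arm has $\hat\mu_{i,t}+16c_{i,t}\le U_t\le\hat\mu_{i,t}+\Delta$. It therefore satisfies
$$c_{i,t}\le\Delta/16,\qquad p_i(t)\ge U_t-2\Delta. \tag{4}$$

By (4) and Lemma 2, the average in the excess test is within $\Delta/8$ of the average of $e_i$ over the same probes. A failure thus implies $e_i>\Delta/8\ge\epsilon$ in some round, so only rough runs fail. Again there are $O(KDL)$ runs, each with $O(L)$ snapshots. In case (b), withdrawals add at most $KZ\le KD$ cuts. In both cases there are $\tilde O(KD)$ segments.

Fix an optimal arm $i^*(t)$ in each round, and let $v_t=\mu^*_t-\hat\mu_{i^*(t),t}$. Suppose that $\mu_t^*>U_t$. Then $c_{i^*(t),t}<v_t/16$, so (2) gives $v_t\le1+v_t/16$ and hence $v_t\le2$. If also $v_t>8\epsilon$, there is a precision $\Delta$ with $\Delta/2<v_t\le\Delta$, and $i^*(t)$ is $\Delta$-close. We call such a round a *$\Delta$-miss* if $i^*(t)$ does not request a $\Delta$-probe.

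Let $M_\Delta$ be the number of $\Delta$-misses and $P_\Delta$ the number of $\Delta$-probes. The regret of a round is at most $(\mu_t^*-U_t)_+$ plus a second term. The second term is $\min\{1,17c_{I_t,t}\}$ for a regular pull and, by (4), $2\Delta$ for a $\Delta$-probe.

When the first term is positive, it is at most $v_t$. If $v_t>8\epsilon$ and the round is not a miss, then a probe of precision at least $v_t$ is made in that round. Summing, and using Lemma 2 for the regular pulls, we obtain
$$\mathrm R(n)\le8n\epsilon+\tilde O(\sqrt{KDn})+\sum_\Delta\Delta\,(3P_\Delta+M_\Delta). \tag{5}$$

We first count the probes.

**Lemma 3.** *Under Rule A, every landmark set has at most $(L+1)^{4k}$ elements.*

*Proof.* For $z\in X$, let $B(z)$ be the set of bit positions $b$ such that, for some earlier landmark $y$, the highest binary digit in which $y$ and $z$ differ is $b$. Choose one such witness $y$ for each $b\in B(z)$.

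The number $z$ has digit 1 at every position of $B(z)$. If two landmarks $z<z'$ have highest differing digit $b$, then $b\in B(z')\setminus B(z)$. So the map $B$ is injective.

Let $b_1<b_2<b_3$ lie in $B(z)$, with witnesses $y_1,y_2,y_3$. Since $z$ has digit 1 at both $b_2$ and $b_3$,
$$z-y_1<2^{b_1+1}\le2^{b_2}<z-y_3.$$
Thus no three witnesses share a value of $\lfloor\log_2(z-y)\rfloor$. There were at most $2k$ such values when $z$ was added, so $|B(z)|\le4k$. There are at most $(L+1)^{4k}$ sets of positions of this size. ∎

**Lemma 4.** *In cases (b) and (c), $\Delta P_\Delta=\tilde O(n\epsilon)$.*

*Proof.* Under Rule A, fix a segment and consider the rounds $t>z$ in which the latest landmark is $z$. Divide the values of $t-z$ into $O(L\Delta/\epsilon)$ ranges of the form $[a,a+a\epsilon/\Delta)$. The look-back interval of a round contains all earlier rounds of its range. So each range has at most $\ell_\Delta$ probes of precision $\Delta$. By Lemma 3, the segment has $\tilde O(\ell_\Delta\Delta/\epsilon)$ such probes, including those made at landmarks.

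Under Rule B, divide time into $O(D\Delta/\epsilon)$ blocks of length $h$. Each intersection of a block with a segment has at most $\ell_\Delta$ such probes. For each arm, the number of nonempty intersections is at most the number of blocks plus the number of its segments.

In both cases $P_\Delta=\tilde O(KD\,\ell_\Delta\Delta/\epsilon)$. Hence $\Delta P_\Delta=\tilde O(KD/\epsilon)$. ∎

We now count the misses. Let $t$ be a $\Delta$-miss with optimal arm $i$ and look-back $h$. The interval $[t-h,t)$ contains the last $\ell_\Delta$ probes of precision $\Delta$ in the segment, and they passed the excess test. Thus $h\ge1$, and some round $u\in[t-h,t)$ of the segment satisfies
$$e_i(u)\le\tfrac38\Delta,\qquad\text{whereas}\qquad e_i(t)\ge v_t-c_{i,t}>\tfrac7{16}\Delta. \tag{6}$$

**Lemma 5.** *In case (c), $\Delta M_\Delta=\tilde O(n\epsilon)$.*

*Proof.* Assign each miss to the current segment of its optimal arm. By (2) and (6), this segment lies in a rough run. There are $O(KsL)=O(DL)$ such segments.

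Since $e_i$ is nondecreasing, (6) shows that two $\Delta$-misses of one segment are less than $h$ apart. Each segment therefore has at most $2h$ of them, and $M_\Delta=O(DLh)=O(Ln\epsilon/\Delta)$. ∎

In case (b) there can be order $KD$ rough runs, so this argument would lose a factor of $K$. We must show that the misses of *different* arms exclude one another. The proof uses a quantitative form of the fact underlying Davenport–Schinzel sequences [7]: two distinct polynomials of low degree cannot take turns at the top many times.

**Lemma 6.** *In case (b), $\Delta M_\Delta=\tilde O(n\epsilon)$.*

*Proof.* A $\Delta$-miss $t$ has $h\ge1$, so $t$ was not added as a landmark of its optimal arm. The landmarks therefore give at least $2k+1$ values of $\lfloor\log_2(t-z)\rfloor$. Take every other value, starting from the smallest. This gives a *type* $(\sigma_1,\dots,\sigma_{k+1})$ with
$$\sigma_{r+1}\ge\sigma_r+2,\qquad 1\le h\le2^{\sigma_1+1}\epsilon/\Delta.$$
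There are at most $L^{k+1}$ types.

Let $t<t'$ be $\Delta$-misses of the same type with $t'-t\le2^{\sigma_1}$. Let $i$ and $j$ be their optimal arms. Let $p_i$ and $p_j$ be the fits in force at $t$ and $t'$ respectively, and let $h$ be the look-back at $t$. We claim that
$$t'-t\le16k4^k\,h. \tag{7}$$

*Step 1: interleaving the landmarks.* For $r\le k+1$, choose landmarks $z_r$ of $i$ and $z'_r$ of $j$ that realize $\sigma_r$. Both $t'-z_r$ and $t'-z_r'$ lie in $[2^{\sigma_r},3\cdot2^{\sigma_r})$. For $r\le k$, put $y_r=z_r$ if $r$ is odd and $y_r=z'_r$ if $r$ is even. Then
$$0<t'-y_r\le\tfrac34(t'-y_{r+1})\qquad(r<k). \tag{8}$$
Every $y_r$ is later than both $z_{k+1}$ and $z'_{k+1}$, and is earlier than $t$. So the rounds $y_1,\dots,y_k$ and $t$ belong to both segments.

*Step 2: availability.* An arm is available at its landmarks, and no withdrawal occurs inside a segment. Hence both arms are available at every $y_r$. The segment of $j$ contains $[t,t']$, so $i$ is still available at $t'$.

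*Step 3: comparing the fits.* Let $q=p_i-p_j$. By (3) and (4), $q(y_r)\ge-2\Delta$ for odd $r$, and $q(y_r)\le2\Delta$ for even $r$. Lagrange's formula gives
$$q(t')=\sum_{r=1}^k\lambda_rq(y_r),\qquad\lambda_r=\prod_{l\ne r}\frac{t'-y_l}{y_r-y_l}.$$
The sign of $\lambda_r$ is $(-1)^{r-1}$, and (8) gives $|\lambda_r|\le4^{k-1}$. The signs match the one-sided bounds on $q(y_r)$, so $q(t')\ge-2k4^{k-1}\Delta$.

*Step 4: bounding the growth of $e_i$.* Since $t'$ is a $\Delta$-miss, $\mu^*_{t'}\le p_j(t')+2\Delta$. Since $i$ is available at $t'$,
$$e_i(t')\le\mu^*_{t'}-p_i(t')\le2\Delta-q(t')\le k4^k\Delta.$$
On the other hand, $e_i$ is convex by Lemma 1, so (6) gives $e_i(t')\ge(t'-t)\Delta/(16h)$. This proves (7).

Now divide the rounds into at most $2n/2^{\sigma_1}$ blocks of length $2^{\sigma_1}$. In each block, apply (7) with $t$ the first miss of the given type. The block has $O(2^{\sigma_1}\epsilon/\Delta)$ misses of that type. Each type thus has $O(n\epsilon/\Delta)$ misses in total. Summing over the types proves the lemma. ∎

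There are at most $L$ precisions. Substituting Lemmas 4–6 into (5) proves Proposition 1(b) and (c). ∎

### 4.4 The Upper Bounds in Theorems 1 and 2

For odd $k$, use Proposition 1(a) with $D=d_k$. For even $k$, let
$$D=\min\{d_k+Z,\ d_{k-1},\ (Kn)^{1/(2k+1)}\}.$$
Then $d_k\le D\le n/K$, and $\sqrt{KDn}$ is the rate in Theorem 1 up to a constant factor.

- If the first term is the smallest, use (b).
- If the second is the smallest, use (a) with order $k-1$. This is valid because the classes are nested.
- If the third is the smallest, comparing it with the second gives $n\ge K^{2k}$. Hence $D\ge K$, and (c) applies.

The upper bound in Theorem 2(i) follows by taking $Z=K$.

For Theorem 2(ii), take $D=d_k$ and use Rule A with different cuts. Do not cut segments at the withdrawals of other arms. Instead, partition each arm's announced lifetime into at most $2L$ dyadic intervals, and cut its own segments at their ends. This adds $O(KL)$ segments, so (5) and Lemma 4 still hold.

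In Lemma 6, add the length of the optimal arm's current dyadic interval to the type of a miss. This multiplies the number of types by at most $L$, and only Step 2 changes. The dyadic intervals of $i$ and $j$ have the same length and both contain $t$, so they coincide. Both arms are available throughout this interval, which contains $t'$ and every $y_r$. The regret is therefore $\tilde O(\Phi_k)$. ∎

## 5 Lower Bound

As in [2,5], we hide a better arm in each of many time windows. The question is how many windows the shape constraint allows. For even $k$, an arm can start to pull ahead at any age by *adding* mass to $\nu_i$. Bringing it back to the other arms is slow, but a withdrawal hides it in the meantime.

**Proposition 2.** *Let $S\ge1$ and $1\le m\le K/2$ be integers, with $m=1$ if $k$ is odd. Put $Q=Sm$, and suppose that $S^2Q^{2k-1}\le9n/K$. Then every algorithm has expected regret $\Omega(\sqrt{KQn})$ on some $k$-monotone instance with at most $S(m-1)$ withdrawals. If $S=1$, no withdrawn arm returns.*

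*Proof.* All $K$ arms arrive in round 1. The hypothesis implies $Q^3\le9n/K$. So for large $n$, the integer $w=\lfloor(n-1)/((k+1)Q)\rfloor$ satisfies $w\ge2$ and $w=\Theta(n/Q)$.

*Stages and windows.* Starting at age 1, lay out $S$ consecutive *stages* of length $(k+1)mw$. A stage that starts at age $b$ has knots $\tau_l=b+lmw$ for $l=0,\dots,k$. Its initial part $[\tau_0,\tau_1)$ is divided into $m$ *windows* of length $w$.

All arms start from the same measure. It has mass $1/4$ at $\infty$ and mass $1/(4(k+1)S)$ at each knot.

*Bumps.* Let $\Lambda_1,\dots,\Lambda_k$ be the Lagrange basis polynomials for $\tau_1,\dots,\tau_k$. For a window that starts at age $\tau$, define
$$\phi_\tau(a)=\frac{(-1)^k\gamma}{n^{k-1}}\Big[(\tau-a)_+^{k-1}-\sum_{l=1}^k\Lambda_l(\tau)(\tau_l-a)_+^{k-1}\Big],$$
where
$$\gamma=c_0Q^{k-1}\sqrt{KQ/n},\qquad c_0=\frac1{12(k+1)2^k}.$$
We have the identity $\sum_l\Lambda_l(\tau)(\tau_l-a)^{k-1}=(\tau-a)^{k-1}$. Hence $\phi_\tau$ vanishes for $a<\tau$, and it clearly vanishes for $a\ge\tau_k$. On the window it equals $\gamma((a-\tau)/n)^{k-1}$.

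Let $\eta=\gamma(w/n)^{k-1}$. Then $\eta=\Theta(\sqrt{KQ/n})$ and $w\eta^2\le c_0^2K$. The bump lies in $[0,\eta]$ on the window, and it is at least $2^{1-k}\eta$ in the last $\lfloor w/2\rfloor$ rounds of the window.

*The shape constraint.* For $\tau\in[\tau_0,\tau_1)$ we have $|\Lambda_l(\tau)|\le\binom kl$. All knots are at most $n$, and the hypothesis gives $\gamma\le3c_0/S$. So adding $\phi_\tau$ to a curve changes its masses at $\tau,\tau_1,\dots,\tau_k$ by a total of at most
$$2^k\gamma\le\frac1{4(k+1)S}.$$
For even $k$ the change at $\tau$ is positive. For odd $k$ it is negative, but then $m=1$ and $\tau=\tau_0$ is a knot. An arm that receives at most one bump per stage therefore keeps a nonnegative measure, and its means lie in $[1/4,3/4]$.

*The random instance.* For each window in turn, choose an arm uniformly among those not yet chosen in the stage, and give it the bump. Unless the window is the last of its stage, withdraw the arm when the window ends. It returns at the start of the next stage, if there is one.

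In each window the number $K'$ of available arms is at least $K/2+1\ge2$. All of them have the same mean, except for the chosen arm.

*The regret in one window.* Condition on the earlier choices. Let $\mathbb P_i$ be the law of the history up to the end of the window when arm $i$ is chosen, and let $\mathbb P_0$ be the law with no new bump. The candidate sets agree up to that time, and later bumps have not begun.

If $N_i$ counts the pulls of arm $i$ in the window, then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\tfrac{16}3\eta^2\,\mathbb E_0N_i .$$
The average over the available arms is at most $16w\eta^2/(3K')\le11c_0^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $3c_0\le1/16$.

The chosen arm is thus played, in expectation, in at most a fraction $1/K'+1/16\le9/16$ of the last $\lfloor w/2\rfloor$ rounds. The window contributes regret $\Omega(w\eta)$. The $Q$ windows together contribute $\Omega(n\eta)=\Omega(\sqrt{KQn})$. ∎

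*Proof of the lower bounds in Theorems 1 and 2.* The choice $m=1$, $S=\lfloor d_k\rfloor$ gives $\Omega(\Phi_k)$ for every $k$, with no withdrawals. This settles odd $k$, the case $Z=0$, and Theorem 2(ii).

Let $k$ be even and $Z\ge1$. Put
$$Q^*=\min\{Z,\ d_{k-1},\ (Kn)^{1/(2k+1)}\},\qquad m=\lfloor\min\{Q^*,K/2\}\rfloor,\qquad S=\lfloor Q^*/m\rfloor .$$
Then $Q^*/2\le Q\le Q^*\le Z$. If $S=1$, the hypothesis of Proposition 2 follows from $Q\le d_{k-1}$. If $S\ge2$, then $m=\lfloor K/2\rfloor\ge K/3$, and so
$$S^2Q^{2k-1}\le9Q^{2k+1}/K^2\le9n/K.$$
The regret is therefore $\Omega(\sqrt{KQ^*n})$. Together with the bound $\Omega(\Phi_k)$, this proves Theorem 1.

For Theorem 2(i), take $S=1$ and $m=\lfloor\min\{d_{k-1},K/2\}\rfloor$. This gives $\Omega(\min\{\Phi_{k-1},K\sqrt n\})$ with no returning arm. Combining it with $\Omega(\Phi_k)$ completes the proof. ∎

## 6 Conclusion

We have determined the minimax regret of time-decaying bandits with $k$-monotone curves, up to logarithmic factors, for every fixed and known $k$. At odd orders, optimism attains the optimal rate and withdrawals do not affect it. At even orders, the rate $\Phi_k$ is attainable when arms stay or expire at announced times, while unannounced expiry can reduce the guarantee to that of the preceding order. The hard schedules are worst-case ones, in which an arm is removed just after it becomes the best.

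Three questions remain: (1) whether one algorithm can attain these rates without knowing $k$, (2) what the rate is when unannounced lifetimes are random and independent of the curves, and (3) what the exact logarithmic factors are.
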